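# Exact Demand Inference in Peer-to-Peer Energy Trading Can Take Exponentially Many Iterations on Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Chen showed that when $I$ prosumers seek a market equilibrium over a complete communication graph, $I+1$ consecutive iterates of one prosumer reveal its demand to an adversary who knows all other demands. This paper determines how far that attack budget can be lowered, and how high the network can push it. As in their model, the network is public, observations are exact, and unobserved estimates are unrestricted. On a fixed connected graph, an adversary who knows no other demand needs exactly $s+1$ iterates, where $s$ counts the distinct Laplacian eigenvalues visible at the victim. Knowing the other demands does not help, except possibly at finitely many step sizes. On the complete graph the budget is always three. If the graph may change while remaining connected at every iteration, the worst-case budget is $2^{\Theta(I)}$. This holds for every market, every step size, and every fixed communication weight $1/D$ with integer $D\ge6$. The lower bound builds a register machine out of averaging steps. The matching upper bound combines integrality with Laplacian eigenvalue estimates across all time scales.

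## I. Introduction

### A. Background

Prosumers in a peer-to-peer (P2P) energy market can reach an equilibrium by repeatedly exchanging estimates of one another's bids. These messages depend on private demands. The *attack budget* measures the resulting exposure: it is the number of consecutive messages of one prosumer that an adversary must read to determine that prosumer's demand.

Cao and Chen [1] use such an attack to motivate their differentially private trading mechanism. Their Proposition 1 gives a budget of at most $I+1$ when the graph is complete and every other demand is known. They give no lower bound, and in one of their examples three iterates already suffice.

A dimension count suggests that the budget should be polynomial on any connected network, since the algorithm is linear and has only $I^2$ state variables. We show that this is correct for fixed networks and false when links switch.

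### B. Related Work

For ordinary consensus on a fixed graph, Sundaram and Hadjicostis [2] and Yuan et al. [3] recover the limit from finitely many values at one node by using a minimal polynomial. Our fixed-network upper bound applies their idea after a reduction to a scalar system. Leakage has also been studied for distributed linear equation solvers [4] and for decentralized learning [5], [6].

For general switched linear systems, Babaali and Egerstedt [7] proved that observability along every switching path can be decided on a finite horizon. Their horizon comes from a general recursion in the dimension and the number of modes. We know of no earlier exponential lower bound, or single-exponential upper bound, for the inference problem studied here. Table I compares the closest results.

**Table I. Comparison with existing results**

| Ref. | Network | Quantity inferred | Observations |
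|---|---|---|---|
| [1] | Complete | Demand, given all others | At most $I+1$ |
| [2], [3] | Fixed | Consensus value | Set by a minimal polynomial |
| [7] | General switched system | State | Finite horizon, if observable |
| Theorem 1 | Fixed, connected | Demand, given no others | Exactly $s+1$ |
| Theorems 2, 3 | Switching, connected, fixed weight $1/D$, $D\ge 6$ | Demand, with or without the others | $2^{\Theta(I)}$ in the worst case |

We borrow two further tools. The splitting into symmetric and antisymmetric modes is familiar from graph lifts [8]. Lemma 2 is an elementary eigenvalue bound of the kind studied by Friedman [9].

### C. Contribution and Organization

This paper makes two contributions.

1. *Exact budget on fixed networks.* We determine the budget on every connected graph for an adversary who knows no other demand. The same value holds for the adversary of [1] at all but finitely many step sizes. On the complete graph, the bound $I+1$ improves to the optimal value $3$.
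2. *Tight exponential budget on switching networks.* For weight $1/D$ with integer $D\ge6$, we construct always-connected networks with budget $2^{\Omega(I)}$. For every rational weight with denominator $D$, we prove the upper bound $D^{O(I)}$.

Section II sets up the model, Section III states the results, Section IV applies them to the market of [1], and Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its operator norm. The identity matrix is $\mathbf I$, the all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th unit vector. The victim is prosumer 1, and $n=I-1\ge1$.

## II. Peer-to-Peer Energy Trading Game

### A. Mathematical Model

Prosumer $i$ has a private demand $d_i$ and a public cost coefficient $c_i>0$. The market sensitivity is $a>0$. The equilibrium bids $b^*$ of the game in [1] solve $f_i^\top b^*=\beta_i$ for all $i$, where

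$$
\beta_i=\frac{ac_iI\,d_i}{ac_in+1},\qquad 
\mu_i=\frac{2ac_in-(I-2)}{2n(ac_in+1)},\qquad 
f_i=(1+\mu_i)e_i-\mu_i\mathbf 1 .
$$

Inferring $d_i$ is therefore equivalent to inferring $\beta_i$.

Since $-1/2<\mu_i<1/n$, we have $\mu_i/(1+\mu_i)<1/I$. Hence

$$
\det[f_1,\dots,f_I]=\prod_i(1+\mu_i)\Big(1-\sum_i\frac{\mu_i}{1+\mu_i}\Big)>0 .
$$

Let $v_1,\dots,v_I$ be the dual basis, so that $f_i^\top v_j$ is one if $i=j$ and zero otherwise. Linear independence is the only property of the $f_i$ that our proofs use.

### B. Nash Equilibrium Seeking Algorithm

Fix a step size $\alpha>0$ and a communication weight $\omega>0$. A *schedule* is a public sequence of connected undirected graphs on the prosumers, each with maximum degree at most $1/\omega-1$. This is the degree condition of [1]. Let $N_i(k)$ be the neighbors of $i$ at iteration $k$. The estimates $y_i(k)\in\mathbb R^I$ evolve by

$$
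y_i(k+1)=y_i(k)-\omega\sum_{j\in N_i(k)}[y_i(k)-y_j(k)]-\alpha f_i[f_i^\top y_i(k)-\beta_i]. \tag{1}
$$

A constant schedule gives Algorithm 1 of [1]. Their private Algorithm 2 replaces $\beta_i$ by $\beta_i+\gamma_i$, with Laplace noise $\gamma_i$ drawn once.

If $\alpha\max_i\|f_i\|^2<2\omega$, each of the finitely many possible iteration matrices is symmetric with spectrum in $(-1,1)$. All estimates then converge to $b^*$ under every schedule. Our results do not need this restriction on $\alpha$.

### C. Adversarial Inference Model

The adversary reads $B$ consecutive values of $y_1$. As in the inference model of [1], the other estimates at the start of this window are free unknowns. We number the first observed iteration $0$.

**Definition 1 (Attack budgets).** The *uninformed budget* $B_{\rm un}$ is the least $B$ such that any two executions of (1) with the same $y_1(0),\dots,y_1(B-1)$ have the same $\beta_1$. The *informed budget* $B_{\rm in}$ is defined in the same way for pairs of executions that also share $\beta_2,\dots,\beta_I$.

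Clearly $B_{\rm in}\le B_{\rm un}$. The informed budget is the shortest window for which the least-squares attack of [1] returns a unique demand.

Let $\hat L_k$ be the Laplacian at iteration $k$ with its first row and column deleted. Put $W_k=\mathbf I-\omega\hat L_k$, and let $g_k\in\{0,1\}^n$ be the indicator of $N_1(k)$.

**Definition 2 (Constant flow).** A *constant-flow trajectory of length $T$* is a sequence in $\mathbb R^n$, with coordinates indexed by prosumers $2,\dots,I$, such that

$$
x(k+1)=W_kx(k),\qquad g_k^\top x(k)=1,\qquad 0\le k<T. \tag{2}
$$

A constant flow from the neighbors can imitate a change in the victim's demand. The following proposition, proved in Appendix A, makes this precise.

**Proposition 1.** *For every market, step size and schedule:*

1. *If no constant-flow trajectory of length $T$ exists, then $B_{\rm un}\le T+1$.*
2. *If two such trajectories are supported on disjoint sets of prosumers, then $B_{\rm in}\ge T+2$.*

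## III. Tight Bounds on the Attack Budget

### A. Fixed Networks

For a fixed graph, let $s$ be the number of distinct Laplacian eigenvalues whose eigenspaces are not orthogonal to $e_1$. Let $\varrho$ be the largest distance from prosumer 1 to another prosumer.

**Theorem 1.** *For every constant schedule, market and step size,*

$$
\varrho+2\le B_{\rm in}\le B_{\rm un}=s+1\le I+1 .
$$

*For a given graph, weight and market, $B_{\rm in}=s+1$ for all but finitely many $\alpha$.*

Appendix B gives the proof. At every step size, both budgets equal $3$ on the complete graph and $I+1$ at the end of a path. Thus the bound of [1] extends to every fixed connected graph, but is far from tight on the graph for which it was stated.

The three-iterate attack on the complete graph is explicit. Put

$$
\xi(k)=v_1^\top y_1(k),\qquad \phi(k)=\xi(k+1)-(1-\omega n)\xi(k)+\alpha f_1^\top y_1(k).
$$

Then

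$$
\beta_1=\frac{\phi(1)-(1-\omega)\phi(0)-\omega^2n\,\xi(0)}{\alpha\omega}. \tag{3}
$$

### B. Switching Networks

**Theorem 2.** *For every integer $D\ge6$ there is $\kappa_D>0$ with the following property. For $\omega=1/D$ and all sufficiently large $I$, some schedule satisfies*

$$
B_{\rm in}\ge2^{\kappa_DI}.
$$

*The schedule depends only on $D$ and $I$, and works for every market and step size.*

The construction is in Appendix C. Every graph in it is connected, so each prosumer has a time-respecting path to the victim within any $I-1$ iterations. The long ambiguity comes from exact cancellation.

**Theorem 3.** *There is an absolute constant $C$ such that, if $\omega$ is rational with denominator $D$, then every schedule, market and step size satisfy*

$$
B_{\rm un}\le D^{CI}.
$$

Appendix D gives the proof. Together, Theorems 2 and 3 show that for fixed $\omega=1/D$ with integer $D\ge6$, the largest budget over all schedules is $2^{\Theta(I)}$ for both adversaries. This includes the weight $0.1$ used in [1].

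### C. Consequences for Privacy

The informed budget also marks exactly how long random initialization alone can give differential privacy against this adversary. Random initialization leaves the limit $b^*$ unchanged.

**Proposition 2.** *Fix a market, step size and schedule.*

1. *If $B<B_{\rm in}$, then for all $\varepsilon,\bar\mu>0$, independent Laplace initial entries of sufficiently large scale make $y_1(0),\dots,y_1(B-1)$ $\varepsilon$-differentially private for changes of $d_1$ by at most $\bar\mu$. If $B\ge B_{\rm in}$, no initial distribution does so for any finite $\varepsilon$.*
2. *If two executions agree on the first $B\ge2$ iterates of prosumer 1, their differences satisfy*

$$
|\Delta\beta_1|\le\frac{\|v_1\|}{\alpha}\exp\Big(-\frac{\omega^2(B-2)}{n^2}\Big)\|\Delta y(0)\| .
$$

The proof is in Appendix E. Part 2 limits the practical reading of Theorem 2. Hiding a fixed change in demand for exponentially many iterations requires doubly exponential initial differences. With bounded initial estimates, approximate inference is much faster than exact inference.

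## IV. Case Studies

We use the six-prosumer market of [1], with $a=100$, $c_1=0.015$, $d_1=15$ and $\omega=0.1$. Our values are computed from the formulas above.

### A. Effect of the Network

Every graph in Table II has $s=\varrho+1$. The listed budget therefore holds for both adversaries and every step size. The first row explains the successful three-iterate attack reported in [1], and shows that two iterates never suffice.

**Table II. Exact budgets for six prosumers**

| Graph and victim | $s$ | Budget |
|---|---|---|
| Complete graph | 2 | 3 |
| Star, center | 2 | 3 |
| Star, leaf | 3 | 4 |
| Ring | 4 | 5 |
| Path, endpoint | 6 | 7 |

### B. Attack on the Private Algorithm

Applied to Algorithm 2 of [1] on the complete graph, formula (3) returns $\beta_1+\gamma_1$ exactly. If initialization is independent of the demands and the noise, the whole execution depends on $d_1$ only through this number. Three iterates then carry all the information about $d_1$ that any longer window carries.

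At Laplace scale $5$, this attack lands within $10\%$ of the true demand with probability $1-\exp(-1.588/5)\approx27.2\%$. For windows of 100 to 1000 iterates, [1] reports success rates that peak at $25.8\%$ and fall to $12.2\%$. That decline is a property of the least-squares attack and gives no additional protection.

## V. Conclusion

For exact demand inference from one prosumer's iterates, we have shown the following.

1. On fixed connected networks the budget lies between $3$ and $I+1$. Without knowledge of the other demands it is exactly $s+1$.
2. On always-connected switching networks with fixed weight $1/D$, for integer $D\ge6$, the worst-case budget is $2^{\Theta(I)}$.

The constant $\kappa_D$ in our construction is small, and the best base of the exponential remains open. We also leave open whether the lower bound holds for other weights, and whether the upper bound extends to irrational ones.

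## Appendix A: Proof of Proposition 1

Suppose two executions agree on $y_1(0),\dots,y_1(T)$ but have different $\beta_1$. Subtract them and scale the difference so that $\Delta\beta_1=-\omega/\alpha$. By (1), the state differences $\delta_j$, $j\ge2$, satisfy, for $0\le k<T$,

$$
\sum_{j\in N_1(k)}\delta_j(k)=f_1, \tag{A.1}
$$

$$
\delta_j(k+1)=\sum_{l\ge2}(W_k)_{jl}\delta_l(k)-\alpha f_j[f_j^\top\delta_j(k)-\Delta\beta_j]. \tag{A.2}
$$

Conversely, adding a multiple of a solution to an execution leaves these $T+1$ observations unchanged. So $B_{\rm un}\ge T+2$ exactly when (A.1)–(A.2) is solvable. Likewise, $B_{\rm in}\ge T+2$ exactly when it is solvable with $\Delta\beta_j=0$ for all $j\ge2$.

For part 1, multiply both equations by $v_1^\top$. Any solution then gives the constant-flow trajectory $x_j=v_1^\top\delta_j$.

For part 2, let $x$ and $x'$ be supported on disjoint sets $S$ and $S'$. Expand $f_1=\sum_l(f_l^\top f_1)v_l$. Let $u'$ be the sum of the terms with $l\in S$, and put $u=f_1-u'$. Then $u\perp f_j$ for $j\in S$, and $u'\perp f_j$ for $j\in S'$. Set

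$$
\delta_j(k)=x_j(k)u+x'_j(k)u',\qquad \Delta\beta_j=0\quad(j\ge2).
$$

Every $f_j^\top\delta_j(k)$ vanishes, so (A.2) holds. The left side of (A.1) is $u+u'=f_1$. ∎

## Appendix B: Proof of Theorem 1

Drop the time index from $\hat L$, $W$ and $g$, and let $L$ be the full Laplacian. The span of the vectors $L^ke_1$ has dimension $s$. It is the direct sum of $\mathbb Re_1$ and the span of the vectors $\hat L^kg$. Hence the vectors $W^kg$ span a space of dimension $r=s-1$, with basis $g,\dots,W^{r-1}g$. In particular, (2) is solvable for $T=r$.

*Upper bound.* Let $\pi$ be the monic polynomial of degree $r$ with $\pi(W)g=0$. Its roots are eigenvalues of $W$. Connectivity makes $\hat L$ positive definite, so $\pi(1)\ne0$. A trajectory of length $r+1$ would give $0=g^\top\pi(W)x(0)=\pi(1)$, a contradiction. Proposition 1 yields $B_{\rm un}\le s+1$.

*Uninformed lower bound.* Write $f_1=v+\sum_{l\ge2}\rho_lf_l$, where $v\perp f_l$ for all $l\ge2$. Take a constant-flow trajectory $x$ of length $r$, and set

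$$
u_j=\sum_{l\ge2}(\hat L^{-1})_{jl}\rho_lf_l,\qquad 
\delta_j(k)=x_j(k)v+u_j,\qquad 
\Delta\beta_j=f_j^\top u_j+\frac{\omega\rho_j}{\alpha}.
$$

Since $\sum_l\hat L_{jl}u_l=\rho_jf_j$, equation (A.2) holds. Since $g=\hat L\mathbf 1$, we have $\sum_jg_ju_j=\sum_l\rho_lf_l$, which gives (A.1). Thus $B_{\rm un}\ge s+1$.

*Informed lower bounds.* With $\Delta\beta_j=0$ for $j\ge2$, let $O_T(\alpha)$ be the matrix that maps $\delta(0)$ to the $T$ left sides of (A.1). If it has full row rank, then $B_{\rm in}\ge T+2$.

The block rows of $O_r(0)$ are $(g^\top W^k)\otimes\mathbf I$, so it has full row rank. Some maximal minor of $O_r(\alpha)$ is therefore a nonzero polynomial in $\alpha$. Away from its roots, $B_{\rm in}=s+1$.

For arbitrary $\alpha$, choose a prosumer $j_t$ at distance $t+1$ from prosumer 1 for each $0\le t<\varrho$. The block of $O_\varrho(\alpha)$ in row $k$ and column $j_t$ is zero if $k<t$. If $k=t$, it is $\omega^t\mathbf I$ times the number of shortest paths from $1$ to $j_t$. These columns form an invertible block triangular matrix, so $B_{\rm in}\ge\varrho+2$.

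*Formula (3).* On the complete graph put $X(k)=\sum_{j\ge2}v_1^\top y_j(k)$. Equation (1) gives

$$
\phi(k)=\omega X(k)+\alpha\beta_1,\qquad X(1)=(1-\omega)X(0)+\omega n\xi(0).
$$

Eliminating $X$ gives (3). ∎

## Appendix C: Proof of Theorem 2

Split prosumers $2,\dots,I$ into two branches of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with no edges between them. By Proposition 1, it suffices to build an exponentially long constant-flow trajectory in each branch. Consider one branch, of size $n'$.

### 1) Graphs that implement registers

Take $N\ge2$ *blocks*. Block $u$ consists of four prosumers $(u,\sigma,t)$, with $\sigma\in\{+,-\}$ and $t\in\{0,1\}$. Give each of the two end blocks $D-4$ *anchors*, and every other block $D-6$. An anchor is a prosumer adjacent to all four members of its block. This uses at most $DN$ prosumers. The rest of the branch forms a path attached to one anchor of block 1.

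For a symmetric tridiagonal matrix $M\in\{0,1\}^{N\times N}$, form the graph $H(M)$ by adding these edges:

- If $M_{u,u+1}=1$, join each $(u,\sigma,t)$ to $(u+1,\sigma,0)$ and $(u+1,\sigma,1)$.
- If $M_{u,u+1}=0$, join each $(u,\sigma,t)$ to $(u+1,+,t)$ and $(u+1,-,t)$.
- If $M_{uu}=0$, join $(u,+,t)$ to $(u,-,t)$ for both $t$.

The graph is connected, because block 1 is connected through an anchor and every member of a later block has a neighbor in the preceding block. Members of block $u$ have degree $D-1-M_{uu}$. All other degrees are at most $5\le D-1$.

Let $L(M)$ be the Laplacian of $H(M)$. It has two useful invariant subspaces.

The first is the space $\mathcal S$ of vectors that are constant on each block. Every block member has exactly two neighbors in each adjacent block. So the restriction $R$ of $\mathbf I-\omega L(M)$ to $\mathcal S$ does not depend on $M$. By connectivity and the degree bound, $R$ has norm less than one on $\mathcal S\cap\mathbf 1^\perp$.

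For the second, given $z\in\mathbb R^N$, let $Ez$ have value $\sigma z_u$ at $(u,\sigma,t)$ and zero outside the blocks. Summing over neighbors and using $1-\omega(D-2)=2/D$ gives

$$
(\mathbf I-\omega L(M))Ez=E\Big(\frac2DMz\Big). \tag{C.1}
$$

We call the coordinates of $z$ *registers*.

### 2) Generating a long arithmetic progression

**Lemma 1.** *There is a positive integer $\tau$, depending only on $D$, with the following property. For $J\ge1$ and $0\le r<2\tau$, there are symmetric tridiagonal zero-one matrices $M_k$ on $5(J(\tau+1)+1)$ registers, and an output register $o$, such that for all $a_0,a_1\in\mathbb R$ some solution of $z(k+1)=(2/D)M_kz(k)$ satisfies*

$$
z_o(r+2\tau i)=a_0+a_1i,\qquad 0\le i<2^J.
$$

*At these times $(M_k)_{oo}=1$. The outputs are unchanged if arbitrary numbers are added to $z_o$ at the times $r+2\tau i+1$.*

*Proof.* First omit the common factor $2/D$. The diagonal blocks

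$$
[1],\qquad[0],\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}1&1\\1&0\end{bmatrix}
$$

keep a register, erase a register, swap two adjacent registers, and map $(z,z')$ to $(z+z',z)$. Combined with swaps, the last block adds any register to any other. We can therefore overwrite a register by any fixed nonnegative integer combination of registers: erase a scratch register, accumulate the combination in it, and swap it with the target.

Group the registers into consecutive *cells* of five. A cell holds two vectors $P,P'\in\mathbb R^2$ and one scratch register. Put

$$
K=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad G=\frac D2K .
$$

We use four operations:

- *Multiply:* replace $(P,P')$ by $(2P,DKP')$.
- *Pass:* overwrite the next cell's vectors by $(P,P')$.
- *Emit first:* overwrite them by $(P,P)$.
- *Emit second:* overwrite them by $(P',P')$.

Each operation takes a number of steps depending only on $D$, and touches only the cells involved. Pad them all to a common length $\tau$, called a *slot*. Operations on disjoint cells can share a slot. Idle cells apply the identity.

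Arrange the cells into levels $J,J-1,\dots,1$, followed by one output cell. Each level consists of $\tau$ multiplier cells followed by one splitter cell. At level $j$, put $m=2^j$ and use these rules:

- A multiplier that receives data in slot $t$ multiplies in slots $t+1,\dots,t+m$ and passes in slot $t+m+1$.
- A splitter that receives data in slot $t$ emits first in slot $t+1$ and emits second in slot $t+m+1$.

Each input occupies a cell for $m+2\le2m$ consecutive slots, including the receiving slot. Inputs spaced $2m$ slots apart therefore never conflict.

An input $(P,P)$ is multiplied $\tau m$ times, so it reaches the splitter as $2^{\tau m}(P,G^{\tau m}P)$. Suppose the level receives the vectors $G^{2\tau mi}P$, each in duplicate, at spacing $2m$. It then emits twice as many vectors, namely $2^{\tau m}G^{\tau mi}P$, each in duplicate, at spacing $m$. This is the form of input required by level $j-1$.

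Start with a single pair $(P,P)$ in the first cell of level $J$. By induction, the output cell receives $2^J$ vectors, one every $2\tau$ steps. The $i$th is a fixed positive multiple of $G^{2\tau i}P$.

Now restore the factor $2/D$ at each step. The $i$th vector becomes a fixed positive multiple of $K^{2\tau i}P$, whose first coordinate is $P_1+2\tau iP_2$. Let $o$ be the register holding this coordinate. A suitable $P$ gives any prescribed progression. Shift time so that the first delivery is complete at time $r$, and take the state at time $0$ as the initial state.

The output cell is idle in the slot after each delivery. Its old contents affect neither the next delivery nor the sender's vectors, since scratch registers are erased before use. This proves the last two claims. ∎

### 3) Turning progressions into a constant flow

Place $2\tau$ copies of the machine in Lemma 1 side by side, one for each offset $r$. Let $M_k$ be the resulting block diagonal matrix, and put $T=2\tau2^J$. For $0\le k<T$, let $o(k)$ be the output register of the copy with offset $k\bmod2\tau$.

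At iteration $k$, use the graph $H(M_k)$ and join prosumer 1 to $(o(k),+,0)$ and $(o(k),+,1)$. These two prosumers now have degree $D-1$. Counting both branches, prosumer 1 has degree four. The whole graph is connected and satisfies the degree condition. After time $T-1$, keep the last graph.

Let $\chi_k$ be the indicator of block $o(k)$, and consider the recursion in $\mathcal S$

$$
w(k+1)=Rw(k)-\frac\omega4\chi_k. \tag{C.2}
$$

Its forcing term has period $2\tau$ and coordinate sum $-\omega$. Since $R$ is a strict contraction on $\mathcal S\cap\mathbf 1^\perp$, there is a solution

$$
w(k)=-\frac{\omega k}{n'}\mathbf 1+\tilde w(k)
$$

with $\tilde w$ of period $2\tau$. Its value $w_{o(k)}(k)$ on block $o(k)$ is thus an arithmetic progression along each residue class modulo $2\tau$. By Lemma 1, we can choose $z(0)$ so that

$$
z(k+1)=\frac2DM_kz(k)-\frac\omega4e_{o(k)},\qquad z_{o(k)}(k)=\frac12-w_{o(k)}(k) \tag{C.3}
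$$

for all $0\le k<T$.

Set $x=w+Ez$ on the branch and $x=0$ elsewhere. Both neighbors of prosumer 1 in this branch have value $1/2$, so $g_k^\top x(k)=1$. In $W_kx(k)$, their edges to prosumer 1 subtract $\omega/2$ from each of them. The vector subtracted is exactly $(\omega/4)(\chi_k+Ee_{o(k)})$. Equations (C.1)–(C.3) therefore give $x(k+1)=W_kx(k)$.

The construction needs at most $10D\tau(J(\tau+1)+1)\le30D\tau^2J$ prosumers per branch. We may take $J=\lfloor(I-2)/(60D\tau^2)\rfloor$, which is positive for large $I$. Proposition 1 gives $B_{\rm in}\ge2\tau2^J+2$. ∎

## Appendix D: Proof of Theorem 3

A long trajectory has many dyadic time scales. We use integrality to bound the number of scales at which it must decay quickly. The next lemma bounds the number at which it can decay slowly.

**Lemma 2.** *For every $k$, the $j$th smallest eigenvalue of $\mathbf I-W_k^2$ is at least $2\omega^2j^2/n^2$. In particular, $\|W_k\|\le\exp(-\omega^2/n^2)$.*

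*Proof.* Root a spanning tree at prosumer 1. While some nonroot vertex has more than $n/j$ vertices in its remaining subtree, mark a deepest such vertex and delete that subtree. At most $j-1$ vertices are marked. Removing the root and the marked vertices from the original tree leaves components of size at most $n/j$.

Let $x$ vanish at the root and the marked vertices. For a component $S$, let $\mathcal E_S$ be the sum of the squared differences of $x$ along the edges from members of $S$ to their parents. Cauchy–Schwarz gives $x_u^2\le|S|\mathcal E_S$ for $u\in S$. Summing over vertices gives $\|x\|^2\le(n/j)^2x^\top\hat L_kx$. By the min–max principle, the $j$th smallest eigenvalue of $\hat L_k$ is at least $j^2/n^2$.

The degree condition gives $\hat L_k\preceq(2/\omega-2)\mathbf I$. Hence

$$
\mathbf I-W_k^2=\omega\hat L_k(2\mathbf I-\omega\hat L_k)\succeq2\omega^2\hat L_k. \qquad ∎
$$

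Now suppose a constant-flow trajectory of length $2^m+1$ exists, with $m\ge1$. We show that $m=O(n\log D)$. Note that $D\ge2$, $\omega\ge1/D$, $\|g_k\|^2\le D-1$, and $DW_k$ is an integer matrix.

### 1) Minimum-norm states

Write $\Phi(t,k)=W_{t-1}\cdots W_k$, with $\Phi(k,k)=\mathbf I$. For $0\le k\le\ell\le2^m$, let $p(k,\ell)$ be the minimum-norm solution of the consistent system

$$
g_t^\top\Phi(t,k)p=1,\qquad k\le t\le\ell. \tag{D.1}
$$

Define

$$
h(k,\ell)=2+\ln\big(D\|p(k,\ell)\|^2\big).
$$

The equation for $t=k$ shows that $h\ge2$. If $\ell\le\ell'$, then $p(k,\ell')$ also solves (D.1), so minimality gives

$$
p(k,\ell)^\top p(k,\ell')=\|p(k,\ell)\|^2. \tag{D.2}
$$

If $k<\ell$, then $W_kp(k,\ell)$ solves the system for $(k+1,\ell)$. Thus $h$ is nonincreasing in $k$. Moreover, the unit vector $u=p(k,\ell)/\|p(k,\ell)\|$ satisfies

$$
u^\top(\mathbf I-W_k^2)u\le1-\frac{\|p(k+1,\ell)\|^2}{\|p(k,\ell)\|^2}\le h(k,\ell)-h(k+1,\ell). \tag{D.3}
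$$

For $0\le k<2^m$ and each *scale* $i\in\{1,\dots,m\}$, let $\ell_i(k)$ be the least multiple of $2^i$ greater than $k$. Put

$$
\theta_i(k)=2^{-i}h(k,\ell_i(k)),\qquad \eta_0=\frac1{30^3D^2},\qquad \Lambda=2+2\ln D .
$$

Call scale $i$ *fast* at time $k$ if $\theta_i(k)>\eta_0$, and *slow* otherwise.

### 2) Counting fast scales

Fix $k$. Call $t\in[k,2^m]$ a *pivot* if the row $g_t^\top\Phi(t,k)$ is outside the span of the earlier rows. There are at most $n$ pivots, and $k$ is one of them. By consistency, the pivot equations with $t\le\ell$ imply all of (D.1).

Multiply each such equation by $D^{t-k}$. This gives an integer system $Ap=\zeta$ with independent rows, so $\det(AA^\top)\ge1$. Its minimum squared norm is $\zeta^\top(AA^\top)^{-1}\zeta$. The matrix determinant lemma and Hadamard's inequality give

$$
1+\|p(k,\ell)\|^2=\frac{\det(AA^\top+\zeta\zeta^\top)}{\det(AA^\top)}\le\prod_{\text{pivots }t\le\ell}D^{2(t-k)+1}.
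$$

Here we used $\|\Phi(t,k)\|\le1$ and $\|g_t\|^2+1\le D$. With $w_t=t-k+1$, it follows that

$$
h(k,\ell)\le\Lambda\sum_{\text{pivots }t\le\ell}w_t .
$$

A pivot $t\le\ell_i(k)$ has $w_t\le2^{i+1}$. The indicator that scale $i$ is fast is therefore at most

$$
\sum_{\text{pivots }t:\ w_t\le2^{i+1}}\min\Big\{1,\frac{\Lambda w_t}{2^i\eta_0}\Big\}.
$$

Summed over $i$, one pivot contributes at most

$$
\sum_{l\ge0}\min\{1,2^{1-l}\Lambda/\eta_0\}\le\log_2(16\Lambda/\eta_0).
$$

At every time, then,

$$
\#\{\text{fast scales}\}\le n\log_2(16\Lambda/\eta_0). \tag{D.4}
$$

### 3) Counting slow scales

For $\eta>0$, let $S_\eta(k)=\{i:\eta/2<\theta_i(k)\le\eta\}$. Choose $j\ge|S_\eta(k)|/2$ of these scales with the same parity. Any two chosen scales $i<i'$ satisfy

$$
h(k,\ell_{i'}(k))\ge2h(k,\ell_i(k))\ge h(k,\ell_i(k))+2 .
$$

So the norms of the corresponding vectors $p$ grow by a factor of at least $\exp(1)$ from each to the next. Normalize these vectors to $u_1,\dots,u_j$. By (D.2),

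$$
0\le u_l^\top u_{l'}\le\exp(-|l-l'|).
$$

Their Gram matrix has row sums below $3$. Hence $U=\sum_lu_lu_l^\top$ satisfies $0\preceq U\preceq3\mathbf I$ and $\operatorname{Tr}U=j$.

In an eigenbasis of $\mathbf I-W_k^2$, the diagonal entries of $U$ lie in $[0,3]$ and sum to $j$. Lemma 2 then gives

$$
\operatorname{Tr}\big((\mathbf I-W_k^2)U\big)\ge\frac{3}{D^2n^2}\int_0^{j/3}t^2\,dt\ge\frac{|S_\eta(k)|^3}{216D^2n^2}.
$$

Combining this with (D.3), and adding the nonnegative terms for the unchosen scales, we obtain

$$
\frac{|S_\eta(k)|^3}{216D^2n^2}\le\sum_{i\in S_\eta(k)}\big[h(k,\ell_i(k))-h(k+1,\ell_i(k))\big]. \tag{D.5}
$$

Fix a scale $i$ and a block of $2^i$ consecutive times with a common endpoint $\ell=\ell_i(k)$. On this block, $h(k,\ell)$ is positive and nonincreasing. Its decrement appears in (D.5) only when $h(k,\ell)\le2^i\eta$. The decrements that appear therefore total at most $2^i\eta$.

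It follows that the right side of (D.5) has average at most $m\eta$ over $0\le k<2^m$. By Jensen's inequality, the average of $|S_\eta(k)|$ is at most $6(D^2n^2m\eta)^{1/3}$. Sum over $\eta=\eta_0,\eta_0/2,\dots$. The average number of slow scales is at most

$$
\frac{6}{1-2^{-1/3}}(D^2n^2m\eta_0)^{1/3}\le(n^2m)^{1/3}\le\frac{2n+m}{3}. \tag{D.6}
$$

### 4) Combining the counts

Each of the $m$ scales is either fast or slow. Equations (D.4) and (D.6) give

$$
m\le m_0:=n+\tfrac32n\log_2(16\Lambda/\eta_0)=O(n\log D).
$$

Every constant-flow trajectory therefore has length at most $2^{m_0+1}$. Proposition 1 gives $B_{\rm un}\le2^{m_0+1}+2\le D^{CI}$ for an absolute constant $C$. ∎

## Appendix E: Proof of Proposition 2

Let $B<B_{\rm in}$. By Appendix A, a change of $d_1$ by $\bar\mu$ can be offset by a fixed translation $\delta(0)$ of the initial state, leaving all $B$ observations unchanged. Smaller changes need proportionally smaller translations. Under independent Laplace entries of scale at least $\|\delta(0)\|_1/\varepsilon$, these translations change the initial density by a factor of at most $\exp(\varepsilon)$. This gives differential privacy.

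If $B\ge B_{\rm in}$ and the other demands are fixed, different values of $d_1$ give disjoint sets of possible observations. No finite $\varepsilon$ is then possible.

For part 2, put $x_j=v_1^\top\Delta y_j$. As in Appendix A, $x(k+1)=W_kx(k)$ and $\alpha\Delta\beta_1=-\omega g_k^\top x(k)$ for $0\le k\le B-2$. Take $k=B-2$ and apply Lemma 2, which holds for every weight. The claim follows from $\omega\|g_k\|\le1$ and $\|x(0)\|\le\|v_1\|\,\|\Delta y(0)\|$. ∎
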